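# Inverting Shapley Values of Product Games: Unique Recovery, Gaussian Nodes, and Euler Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

A product game on $d$ features is specified by $d$ factors, and its Shapley explanation consists of $d$ numbers. We ask which games share an explanation. For positive factors, no two do: the Shapley map is a bijection onto a half-space, and no other self-dual semivalue with positive weights is injective. Given the prediction, the log-factors solve a convex program whose strong convexity constant does not depend on $d$. As a result, one $\epsilon$-exact interventional explanation of a known Cox or log-link model reveals the log-factors of the input, up to an explicit error, in a dimension-free number of Newton steps. Signed factors behave differently. The real games whose Shapley values all vanish correspond exactly to Gaussian quadrature rules with multiple nodes. By deforming the games built on Gauss–Legendre nodes, we show that every explanation of a positive game with distinct attributions is shared by $\Omega(d!\,(2/\pi)^d)$ real games, at least one for each alternating arrangement of an even set of features. Over the complex numbers, every vector is the explanation of exactly $d!$ games, counted with multiplicity.

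## 1 Introduction

Shapley values (SVs) (Shapley, 1953) summarize the $2^d$ coalition values of a game by one number per feature. For general games, this summary discards almost everything, since it is a linear map with an exponentially large null space (Kleinberg and Weiss, 1985). The games induced by particular model classes have far fewer parameters, so their explanations may retain much more.

We study *product games* (Rosales, 2014), in which
$$v(\mathcal S)=\prod_{j\in\mathcal S}u_j$$
for real factors $u_1,\dots,u_d$. Mohammadi et al. (2026) showed that these games underlie attribution for log-link regression, Cox models, odds-scale classifiers, product kernels, and trees. Their method, QuadraSHAP, computes the SVs from the factors by Gauss–Legendre (GL) quadrature.

We consider the opposite direction: *which product games have a given Shapley vector?* The answer tells us whether an explanation can miss features that matter, and whether releasing it discloses the input. There are as many equations as unknowns, but each equation has degree $d$ and involves every factor. Neither existence nor uniqueness is evident.

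Earlier inverse results concern other families of games. De et al. (2012) construct weighted voting games with approximately prescribed SVs. Luo et al. (2022) reconstruct inputs from explanations by learning and interpolation, and point out that invertibility is not guaranteed for most models. Exact reconstruction is known for linear regression (Oksuz et al., 2026, §7.2). To our knowledge, the inverse problem for product games has not been studied. Appendix A discusses these works and the tools we borrow.

**We make three contributions.**

**First, we prove that positive factors are identifiable.** Every vector compatible with efficiency explains exactly one positive game, and recovery is stable uniformly in $d$ (Proposition 1). This property singles out the Shapley value among self-dual semivalues with positive weights (Proposition 2).

**Second, we describe the ambiguity created by signed factors.** We classify the real games with zero explanation (Proposition 3) and show that every explanation has $d!$ complex preimages (Proposition 4). We then construct a real preimage for every even-length alternating arrangement of the attributions (Proposition 5). The GL nodes, which serve as a numerical device in the forward problem, appear here as exact solutions.

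**Third, we recover inputs from interventional explanations.** For positive single-product models, identifiability holds for every background dataset (Proposition 6). We give a recovery procedure that tolerates attribution error and whose iteration bound does not involve $d$ (Proposition 7).

## 2 Preliminaries

**Notation.** The features are $\mathcal D=\{1,\dots,d\}$, with $d\ge2$. For a vector $h$, we write $h(\mathcal S)=\sum_{j\in\mathcal S}h_j$, and call $h$ *zero-sum* if $h(\mathcal D)=0$. Norms are Euclidean, exponentials of vectors are coordinatewise, and all integrals are over $t\in[0,1]$. Appendix B contains the proofs.

**Shapley values of product games.** With weights $\mu(s)=s!\,(d-s-1)!/d!$, the SV of feature $i$ is $\sum_{\mathcal S\not\ni i}\mu(|\mathcal S|)\,(v(\mathcal S\cup\{i\})-v(\mathcal S))$. For a product game, set
$$T_j(t)=1-t+tu_j,\qquad P(t)=\prod_{j\in\mathcal D}T_j(t).$$
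The integral representation (Owen, 1972; Mohammadi et al., 2026, Proposition 1) reads
$$\phi_i(u)=(u_i-1)\int \frac{P}{T_i}\,dt, \tag{1}$$
where the quotient is a polynomial. We call $u\mapsto\phi(u)$ the *Shapley map*. Integrating $P'$, and using $(u_i-1)T_j-(u_j-1)T_i=u_i-u_j$, gives
$$\sum_i\phi_i=\prod_j u_j-1,\qquad \phi_i-\phi_j=(u_i-u_j)\int\frac{P}{T_iT_j}\,dt\quad(i\ne j). \tag{2}$$
The first identity is efficiency. It places the explanations of positive games in the half-space
$$\mathcal Y=\{y\in\mathbb R^d:\ y(\mathcal D)>-1\}.$$

**Approximate explanations.** Following Mohammadi et al. (2026), a vector is *$\epsilon$-exact* if each of its entries is within $\epsilon$ of the corresponding SV.

**Gaussian nodes.** We use the following classical theorem. For every sequence $(n_1,\dots,n_k)$ of positive even integers, there is exactly one choice of $0<\tau_1<\dots<\tau_k<1$ such that
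$$\int g(t)\prod_{l=1}^k(t-\tau_l)^{n_l-1}\,dt=0\qquad\text{for all polynomials $g$ of degree less than $k$.} \tag{3}$$
Existence is due to Chakalov and Popoviciu, and uniqueness to Ghizzetti and Ossicini (1975); see Milovanović (2001). We call these the *Gaussian nodes of type* $(n_1,\dots,n_k)$. They carry a quadrature rule that uses derivatives up to order $n_l-2$ at $\tau_l$ and is exact up to degree $\sum_l n_l-1$. Type $(2,\dots,2)$ gives the $k$ GL nodes.

## 3 Product Games with a Prescribed Shapley Vector

We begin with positive factors, where the problem is convex. For signed factors, we first solve $\phi(u)=0$ and then use its solutions to reach arbitrary explanations.

### 3.1 From an Explanation to a Convex Program

Write $u=e^\theta$. By efficiency, the explanation determines $c:=\prod_j u_j$ and therefore confines $\theta$ to a hyperplane. Along this hyperplane, the Shapley vector is the gradient of
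$$W(\theta)=\sum_{\varnothing\ne\mathcal S\ne\mathcal D}w_{|\mathcal S|}\,e^{\theta(\mathcal S)},\qquad w_s=\mu(s-1)+\mu(s).$$
Although individual weights can be exponentially small, the product structure bounds the curvature from below.

**Proposition 1 (Positive factors).**

1. *Bijection.* The Shapley map is a bijection from $(0,\infty)^d$ onto $\mathcal Y$. The preimage of $y$ is $e^\theta$, where $\theta$ is the unique minimizer of $W(\theta)-\langle y,\theta\rangle$ subject to $\theta(\mathcal D)=\log(1+y(\mathcal D))$.
2. *Stability.* On the hyperplane $\theta(\mathcal D)=\log c$, the function $W$ is $\min(1,c)$-strongly convex. Any two points of this hyperplane satisfy
$$\|\theta-\theta'\|\le\frac{\|\phi(e^\theta)-\phi(e^{\theta'})\|}{\min(1,c)}.$$

The bound depends neither on $d$ nor on the sizes of the individual factors. Its constant is optimal for $c=1$, because the Jacobian at $\theta=0$ is the identity.

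Identifiability is not merely a consequence of having $d$ equations. A *semivalue* (Dubey et al., 1981) replaces $\mu(s)$ by weights $\nu_s\ge0$ with $\sum_s\binom{d-1}{s}\nu_s=1$. It is *self-dual* if $\nu_s=\nu_{d-1-s}$, so that presence and absence are treated alike.

**Proposition 2.** A self-dual semivalue with positive weights is injective on positive product games if and only if it is the Shapley value. In particular, the $m_q$-node GL approximation of (1) is injective on $(0,\infty)^d$ if and only if $m_q\ge\lceil d/2\rceil$.

Thus, when only the attribution vector is observed, the exactness threshold of QuadraSHAP is also its identifiability threshold.

### 3.2 Games with Zero Explanation

A feature is a null player exactly when $u_i=1$. Otherwise $T_i$ has the root $\tau=1/(1-u_i)$, which lies in $(0,1)$ exactly when $u_i<0$, and (1) becomes
$$\phi_i(u)=\int\frac{P(t)}{t-\tau}\,dt. \tag{4}$$
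Requiring all these integrals to vanish is an orthogonality condition of the form (3).

**Proposition 3 (Zero explanations).** A vector $u\in\mathbb R^d$ satisfies $\phi(u)=0$ if and only if there are disjoint nonempty sets $B_1,\dots,B_k\subseteq\mathcal D$ of even size, with $k\ge0$, such that
$$u_j=\begin{cases}1-1/\tau_l,& j\in B_l,\\ 1,& j\notin B_1\cup\dots\cup B_k,\end{cases}$$
where $\tau_1<\dots<\tau_k$ are the Gaussian nodes of type $(|B_1|,\dots,|B_k|)$. The Jacobian of $\phi$ is invertible at each of these points. Their number $N_d$ satisfies
$$\sum_{d\ge0}N_d\frac{x^d}{d!}=\frac{e^x}{2-\cosh x}.$$

For example, placing two features at each of the $k$ GL nodes gives a game with $2k$ features and zero explanation, although none of its marginal contributions is zero. We call a solution with all $|B_l|=2$ a *GL game*.

### 3.3 From the Zero Explanation to Every Explanation

To move from $y=0$ to a general explanation, we must know that solutions cannot escape to infinity. Large signed factors could in principle cancel in (1) and leave bounded SVs. The next result excludes this, even for complex factors.

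**Proposition 4 (Finiteness).** Under $\phi:\mathbb C^d\to\mathbb C^d$, bounded sets have bounded preimages. Every $y\in\mathbb C^d$ has exactly $d!$ preimages, counted with multiplicity. Every real $y$ sufficiently close to zero has exactly $N_d$ real preimages.

As $y$ varies, real solutions may merge and become complex. Certain orderings of the factors, however, are always realized.

**Definition 1.** A sequence $(j_1,\dots,j_n)$ of distinct features is a *zigzag* of $y$ if $y_{j_1}<y_{j_2}>y_{j_3}<y_{j_4}>\cdots$.

**Proposition 5 (Signed factors).**

1. For every $y\in\mathcal Y$ and every zigzag $(j_1,\dots,j_n)$ of $y$ of even length, there is a real solution of $\phi(u)=y$ with
$$u_{j_1}<u_{j_2}<\dots<u_{j_n}<0$$
and all other factors positive.
2. If $d$ is odd, then for every $y\in\mathbb R^d$ and every zigzag of $y$ of length $d$, there is a real solution with $u_{j_1}<\dots<u_{j_d}$.
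3. The map $\phi:\mathbb R^d\to\mathbb R^d$ is onto if and only if $d$ is odd.

**Counting the games.** A set of $n$ distinct numbers has $E_n$ zigzag orderings, where the Euler numbers $E_n$ have exponential generating function $\sec x+\tan x$ (André's theorem; see Stanley, 2010). Different zigzags give different games. Hence every $y\in\mathcal Y$ with distinct entries has at least
$$A_d=\sum_{k\ge0}\binom d{2k}E_{2k}$$
real preimages, and every even set of features occurs as the set of negative factors of one of them.

The exponential generating function of $A_d$ is $e^x\sec x$, with dominant simple poles at $\pm\pi/2$. That of $N_d$ has dominant simple poles at $\pm\log(2+\sqrt3)$. The smallest number of real preimages among such $y$ therefore lies between
$$A_d=\Theta\!\left(\frac{d!}{(\pi/2)^{d}}\right)\qquad\text{and}\qquad N_d=\Theta\!\left(\frac{d!}{(\log(2+\sqrt3))^{d}}\right).$$

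## 4 Multiplicative Models and the Recovery of Their Inputs

Section 3 treated a single game, whereas interventional attribution averages one game per background point. We now show that positive factors remain identifiable after this averaging.

Let $f(\mathbf x)=c_1\prod_j u_j(x_j)$, with $c_1>0$ and positive factor functions, and let $\mathcal B=\{\tilde{\mathbf x}^{(1)},\dots,\tilde{\mathbf x}^{(n_b)}\}$ be a background dataset. Write
$$\theta_j=\log u_j(x_j),\qquad\theta^{(b)}_j=\log u_j(\tilde x^{(b)}_j),\qquad f_b=f(\tilde{\mathbf x}^{(b)}).$$
Since $f(\mathbf x_{\mathcal S},\tilde{\mathbf x}^{(b)}_{\mathcal D\setminus\mathcal S})=f_b\,e^{(\theta-\theta^{(b)})(\mathcal S)}$, the empirical interventional Shapley vector and its potential are
$$\phi_{\mathcal B}(\theta)=\frac1{n_b}\sum_b f_b\,\phi\bigl(e^{\theta-\theta^{(b)}}\bigr),\qquad W_{\mathcal B}(\theta)=\frac1{n_b}\sum_b f_b\,W(\theta-\theta^{(b)}).$$
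A prediction $f(\mathbf x)$ determines the hyperplane $\mathcal H=\{\theta: c_1e^{\theta(\mathcal D)}=f(\mathbf x)\}$ and the constants
$$\kappa=\frac1{n_b}\sum_b\min\{f(\mathbf x),f_b\},\qquad\bar\kappa=\frac1{n_b}\sum_b\max\{f(\mathbf x),f_b\}.$$

**Proposition 6.** For every background dataset, $\phi_{\mathcal B}$ is a bijection from $\mathbb R^d$ onto $\{y: y(\mathcal D)>-\frac1{n_b}\sum_b f_b\}$. For $\theta,\theta'\in\mathcal H$,
$$\|\theta-\theta'\|\le\kappa^{-1}\|\phi_{\mathcal B}(\theta)-\phi_{\mathcal B}(\theta')\|.$$

**Computing the factors.** Suppose that the model, the background, and the prediction are known, together with an $\epsilon$-exact explanation $\hat y$. Let $\theta^\star$ be the unknown log-factors, and let $R\ge1$ be a known bound on $\max_b\|\theta^\star-\theta^{(b)}\|$.

Start from the orthogonal projection $\theta^{[0]}$ of $\theta^{(1)}$ onto $\mathcal H$, and let $K$ be the closed ball of radius $R$ around $\theta^{[0]}$ in $\mathcal H$. With $G(\theta)=W_{\mathcal B}(\theta)-\langle\hat y,\theta\rangle$ and $\alpha=1/(8R^2)$, iterate
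$$\theta^{[n+1]}=\theta^{[n]}+\operatorname*{arg\,min}_{h\in\alpha(K-\theta^{[n]})}\Bigl\{\langle\nabla G(\theta^{[n]}),h\rangle+\nabla^2G(\theta^{[n]})[h,h]\Bigr\}. \tag{5}$$
Each step minimizes a convex quadratic over a ball. It requires $\phi_{\mathcal B}$ and its Jacobian, both of which are given exactly by the $\lceil d/2\rceil$-node GL rule.

**Proposition 7.** For every $\delta>0$, the iterates of (5) satisfy, in exact arithmetic,
$$\|\theta^{[n]}-\theta^\star\|\le\frac{2\sqrt d\,\epsilon}{\kappa}+\delta\qquad\text{whenever}\qquad n\ge32R^2\Bigl(7R^2+\log\frac{4\bar\kappa R^2}{\kappa\delta^2}\Bigr).$$

**What is disclosed.** For Cox relative hazards, log-link linear models, and logistic odds, $\theta_j=\beta_jx_j$. One exact explanation of a known model therefore determines every $x_j$ with $\beta_j\ne0$. In the largest experiment of Mohammadi et al. (2026), $d=396{,}065$ and $\epsilon=10^{-6}$. At these values, the first term in Proposition 7 is below $0.0013/\kappa$ for the entire vector of log-factors.

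Under baseline attribution, the roles of input and model can be exchanged. A user who knows $\mathbf x$, the baseline $\mathbf x^b$, and the prediction obtains $f(\mathbf x^b)$ by efficiency. Proposition 1 then determines every $\beta_j$ with $x_j\ne x_j^b$.

**Scope.** Positivity and the single product are both needed. The model $\prod_j(1+\beta_jx_j)$ with a zero baseline produces arbitrary real factors, so Proposition 5 applies to it. The model $\cosh(\sum_jx_j)$ is a sum of two positive products, and with a zero baseline it induces the same game at $\mathbf x$ and $-\mathbf x$.

## 5 Worked Examples

The following examples are exact and can be checked by hand. Table 1 lists the counts from Section 3.

**Two games with one explanation.** The factors $(2,3)$ and $(-3,-2)$ both have Shapley vector $(2,3)$. They correspond to the empty zigzag and to the zigzag $(1,2)$.

**A GL game.** The two GL nodes give the factors $a,b=-2\pm\sqrt3$, with $a+b=-4$ and $ab=1$. For $u=(a,a,b,b)$, direct summation gives
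$$\phi_1=\frac{a-1}{12}\bigl(3+(a+2b)+(2ab+b^2)+3ab^2\bigr)=\frac{a-1}{12}(1+4b+b^2)=0.$$
The other three values vanish in the same way.

**A collision below the exactness threshold.** For $d=3$, the one-node rule is the Banzhaf value. It assigns $-1800/6859$ to every feature both when all factors equal $1/19$ and when all equal $11/19$.

*Table 1: Number of product games sharing an explanation $y\in\mathcal Y$.*

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Positive, exactly | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| Real, at least $A_d$ (distinct entries) | 2 | 4 | 12 | 36 | 152 | 624 | 3472 |
| Real, exactly $N_d$ ($y$ near zero) | 2 | 4 | 14 | 46 | 242 | 1114 | 7814 |
| Complex, with multiplicity | 2 | 6 | 24 | 120 | 720 | 5040 | 40320 |

## 6 Conclusion

The Shapley vector of a positive product game is a lossless and stable encoding of its factors. For Cox and log-link models, an explanation is therefore as sensitive as the features the model uses. Once signs are allowed, an explanation with distinct entries fits a number of games that grows factorially with $d$, and this ambiguity is organized by Gaussian quadrature rules. We have not determined whether the lower bound $A_d$ is attained for $d\ge4$, or whether all $d!$ preimages can be real for every $d$.

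## References

- M. W. Birch. Maximum likelihood in three-way contingency tables. *J. R. Stat. Soc. B*, 1963.
- A. Charnes, B. Golany, M. Keane, and J. Rousseau. Extremal principle solutions of games in characteristic function form. In *Econometrics of Planning and Efficiency*, 1988.
- C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.
- M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*, 2017.
- C. Davis. Extrema of a polynomial. *Amer. Math. Monthly*, 1957.
- A. De, I. Diakonikolas, and R. A. Servedio. The inverse Shapley value problem. *ICALP*, 2012. arXiv:1212.5132.
- K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.
- P. Dubey, A. Neyman, and R. J. Weber. Value theory without efficiency. *Math. Oper. Res.*, 1981.
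- A. Eremenko and A. Gabrielov. Degrees of real Wronski maps. *Discrete Comput. Geom.*, 2002.
- A. Ghizzetti and A. Ossicini. Sull'esistenza e unicità delle formule di quadratura gaussiane. *Rend. Mat.*, 1975.
- S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. Preprint, 2018.
- N. L. Kleinberg and J. H. Weiss. Equivalent $n$-person games and the null space of the Shapley value. *Math. Oper. Res.*, 1985.
- I. E. Kumar, S. Venkatasubramanian, C. Scheidegger, and S. Friedler. Problems with Shapley-value-based explanations as feature importance measures. *ICML*, 2020.
- X. Luo, Y. Jiang, and X. Xiao. Feature inference attack on Shapley values. *CCS*, 2022. Revised version: arXiv:2407.11359.
- R. D. McKelvey and A. McLennan. The maximal number of regular totally mixed Nash equilibria. *J. Econ. Theory*, 1997.
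- G. V. Milovanović. Quadratures with multiple nodes, power orthogonality, and moment-preserving spline approximation. *J. Comput. Appl. Math.* 127:267–286, 2001.
- M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet, and S. L. Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.
- A. C. Oksuz, A. Halimi, and E. Ayday. SoK: Privacy attacks on machine learning via explainable AI. arXiv:2609.10627, 2026.
- G. Owen. Multilinear extensions of games. *Management Science*, 1972.
- D. Rosales. Cooperative product games. arXiv:1401.8144, 2014.
- I. R. Shafarevich. *Basic Algebraic Geometry 1*, 3rd ed. Springer, 2013.
- L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.
- E. Soprunova and F. Sottile. Lower bounds for real solutions to sparse polynomial systems. *Adv. Math.*, 2006.
- R. P. Stanley. A survey of alternating permutations. *Contemp. Math.* 531, 2010.

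## Appendix A: Relation to Earlier Inverse Problems

**Voting games and exponential families.** Chow (1961) showed that a threshold function is determined by its correlations of degree at most one. De et al. (2012, Lemma 8) express SVs as such correlations under the weights $w_s$, which also appear in the least-squares characterization of Charnes et al. (1988). Our identity (6) is this known formula. Inverting a sum of exponentials by convex minimization is the mechanism of Birch's theorem (1963). What we add is its application to product games, together with a global curvature bound that is independent of $d$ and of the individual factors.

**Reconstruction and its failure.** The attacks of Luo et al. (2022) apply to black-box models and recover features approximately. Proposition 6 assumes a known multiplicative model and gives exact recovery for every input, although each attribution depends on all features. In the other direction, Kumar et al. (2020) observed that a product of independent centered features receives equal attributions. In that example the absent factors vanish. Here they all equal one, and the ambiguity comes from cancellation.

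**Counting real solutions.** Bounding the number of real solutions from below by a topological degree follows Eremenko and Gabrielov (2002) and Soprunova and Sottile (2006). Proposition 5 resembles the theorem of Davis (1957) on real polynomials with prescribed alternating critical values, with the integrals (4) in place of critical values. Root counts for multilinear systems have also been used for Nash equilibria (McKelvey and McLennan, 1997). Bézout's theorem alone gives at most $d!$ isolated preimages. Equality for every $y$ requires Lemma 2.

**Newton's method.** The analysis of (5) follows the trust-region argument of Cohen et al. (2017) and Karimireddy et al. (2018). The dimension-free control of the Hessian that it needs is Lemma 1.

## Appendix B: Proofs

### B.1 Positive factors

In the SV of feature $i$, the coefficient of $v(\mathcal S)$ is $\mu(|\mathcal S|-1)$ if $i\in\mathcal S$ and $-\mu(|\mathcal S|)$ otherwise. For zero-sum $h$ we have $h(\mathcal D\setminus\mathcal S)=-h(\mathcal S)$, so
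$$\langle h,\phi(e^\theta)\rangle=\sum_{\varnothing\ne\mathcal S\ne\mathcal D}w_{|\mathcal S|}\,h(\mathcal S)\,e^{\theta(\mathcal S)}=\langle h,\nabla W(\theta)\rangle. \tag{6}$$

**Lemma 1.** Let $g,h$ be zero-sum, and put $c=e^{\theta(\mathcal D)}$ and $M=\frac32+\frac14\|\theta\|$. Then:

- (a) $\nabla^2W(\theta)[g,g]\ge\min(1,c)\,\|g\|^2$;
- (b) $|\nabla^3W(\theta)[g,g,h]|\le M\|h\|\,\nabla^2W(\theta)[g,g]$;
- (c) $\nabla^2W(\theta)[g,g]\le\max(1,c)\,e^{M\|\theta\|}\|g\|^2$.

*Proof.* Let $u=e^\theta$. For $t\in(0,1)$, draw $\mathcal S$ by including each $j$ independently with probability $\pi_j(t)=tu_j/T_j(t)$. Set $X=g(\mathcal S)$ and $Y=h(\mathcal S)$. A coalition of size $s$ has probability $t^s(1-t)^{d-s}e^{\theta(\mathcal S)}/P(t)$. The Beta integral gives $w_s=\int t^{s-1}(1-t)^{d-s-1}dt$, and $X$ vanishes on $\varnothing$ and $\mathcal D$. Therefore
$$\nabla^2W[g,g]=\int\frac{P\;\mathbb E[X^2]}{t(1-t)}\,dt,\qquad\nabla^3W[g,g,h]=\int\frac{P\;\mathbb E[X^2Y]}{t(1-t)}\,dt. \tag{7}$$

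(a) Since $\pi_j'=u_j/T_j^2$, we have $\pi_j(1-\pi_j)=t(1-t)\pi_j'$. The inequality $\mathbb E[X^2]\ge\operatorname{Var}X$ yields
$$\nabla^2W[g,g]\ge\sum_jg_j^2\int P\,\pi_j'\,dt. \tag{8}$$
Each $\pi_j'$ is a probability density on $[0,1]$. The weighted AM–GM inequality gives $T_j\ge u_j^t$, so $P\ge c^t\ge\min(1,c)$.

(b) By independence,
$$\mathbb E[X^2Y]=\mathbb E[X^2]\,\mathbb EY+2\,\mathbb EX\operatorname{Cov}(X,Y)+\sum_jg_j^2h_j\,\pi_j(1-\pi_j)(1-2\pi_j).$$
The log-odds of $\pi_j$ and $t$ differ by $\theta_j$, so $|\pi_j-t|\le|\theta_j|/4$. As $h$ is zero-sum, $|\mathbb EY|=|\sum_jh_j(\pi_j-t)|\le\|h\|\|\theta\|/4$.

Since $\operatorname{Var}Y\le\|h\|^2/4$, the second term has modulus at most $\|h\|\,|\mathbb EX|\sqrt{\operatorname{Var}X}\le\frac12\|h\|\,\mathbb E[X^2]$. The third has modulus at most $\|h\|\operatorname{Var}X$. Hence $|\mathbb E[X^2Y]|\le M\|h\|\,\mathbb E[X^2]$, and (7) applies.

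(c) Let $\bar\theta$ be the constant vector with the same sum as $\theta$. At $\bar\theta$ we have $\mathbb EX=0$, so (8) is an equality. There $P=T_1^d$ is monotone on $[0,1]$, hence at most $\max(1,c)$. The segment from $\bar\theta$ to $\theta$ has zero-sum direction and length at most $\|\theta\|$, and its points have norm at most $\|\theta\|$. Integrating (b) along it gives the claim. ∎

**Proof of Proposition 1.** Lemma 1(a) gives strong convexity. For $y\in\mathcal Y$, the objective therefore has exactly one stationary point on the stated hyperplane, namely its minimizer.

By (6), $\theta$ is stationary exactly when $\phi(e^\theta)-y$ is orthogonal to all zero-sum vectors. By (2), this difference is itself zero-sum, so stationarity means $\phi(e^\theta)=y$. Efficiency also forces the logarithm of every positive preimage of $y$ onto this hyperplane. This proves part 1.

For part 2, take $h=\theta-\theta'$. Then (6) and strong convexity give $\langle h,\phi(e^\theta)-\phi(e^{\theta'})\rangle\ge\min(1,c)\|h\|^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

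**Proof of Proposition 2.** The Shapley value is injective by Proposition 1. Conversely, suppose that
$$\psi_i(u)=(u_i-1)\sum_{\mathcal S\not\ni i}\nu_{|\mathcal S|}\prod_{l\in\mathcal S}u_l$$
is injective on $(0,\infty)^d$. The Jacobian determinant of an injective $C^1$ map on a connected open set cannot take both signs. The Jacobian $J$ is the identity at $u=(1,\dots,1)$, so $\det J\ge0$ throughout.

Fix $0\le a\le d-2$. Let the first $a$ factors equal $x>0$ and the other $b=d-a$ equal $z>0$. Expanding the definition gives
$$\psi_i-\psi_j=(u_i-u_j)\sum_{\mathcal S\subseteq\mathcal D\setminus\{i,j\}}(\nu_{|\mathcal S|}+\nu_{|\mathcal S|+1})\prod_{l\in\mathcal S}u_l.$$
By symmetry, if $i$ and $j$ belong to the same group, the difference of the corresponding unit vectors is an eigenvector of $J$. Its eigenvalue is the positive sum above. The vectors that are constant on each group form a complementary invariant subspace. On this subspace, $J$ must therefore have nonnegative determinant.

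Put $\rho_a=(d-1-a)\nu_{a+1}/\nu_a$. For $a=0$, the restricted determinant is $d\psi_1/dz$. At $z=0$ it equals $\nu_0(1-\rho_0)$, so $\rho_0\le1$ by continuity.

For $a\ge1$, it is the Jacobian determinant of $(x,z)\mapsto(\psi_1,\psi_d)$. Both entries have degree at most $a$ in $x$, and their coefficients of $x^a$ are
$$F_1(z)=\nu_{a-1}+b\nu_az+O(z^2),\qquad F_2(z)=-\nu_a+\bigl(\nu_a-(b-1)\nu_{a+1}\bigr)z+O(z^2).$$
At $z=0$, the determinant has degree at most $2a-1$ in $x$, and its coefficient of $x^{2a-1}$ is
$$a\,(F_1F_2'-F_1'F_2)(0)=a\,\nu_{a-1}\nu_a\,(1-\rho_a+\rho_{a-1}).$$
Letting $x\to\infty$ gives $\rho_a\le\rho_{a-1}+1$, and hence $\rho_a\le a+1$.

Now set $q_s=\binom{d-1}s\nu_s$. Since $\rho_a=(a+1)q_{a+1}/q_a$, the sequence $q_s$ is non-increasing. Self-duality gives $q_0=q_{d-1}$, so all $q_s$ equal $1/d$. Thus $\nu_s=\mu(s)$.

Finally, the GL rule with nodes $\tau_l$ and weights $\omega_l$ yields the semivalue $\nu_s=\sum_l\omega_l\tau_l^s(1-\tau_l)^{d-1-s}$, which is self-dual with positive weights. These weights equal $\mu(s)$ for all $s$ exactly when the rule integrates all polynomials of degree at most $d-1$. This holds if and only if $2m_q-1\ge d-1$. ∎

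### B.2 Signed and complex factors

Let $\tau_1,\dots,\tau_k$ be the distinct roots of $P$, with multiplicities $n_1,\dots,n_k$. Define
$$Z=\prod_l(t-\tau_l),\qquad Z_l=\frac{Z}{t-\tau_l},\qquad Q=\frac PZ.$$
The monic polynomials $Z_1,\dots,Z_k$ form a basis of the polynomials of degree less than $k$. By (4), a feature with root $\tau_l$ has SV $\int QZ_l\,dt$.

We also use a standard fact: a nonzero real polynomial that is orthogonal on $[0,1]$ to all polynomials of degree less than $m$ changes sign at least $m$ times in $(0,1)$. Otherwise, multiplying it by the product of the linear factors at its sign changes would give a nonzero integral.

**Proof of Proposition 3.** Null players have SV zero. Hence $\phi(u)=0$ exactly when $Q$ is orthogonal to all polynomials of degree less than $k$.

The polynomial $Q$ is a nonzero multiple of $\prod_l(t-\tau_l)^{n_l-1}$. Orthogonality forces $k$ sign changes, so every root lies in $(0,1)$ and every $n_l$ is even. The condition is then exactly (3). This proves the classification, with $B_l$ the set of features whose root is the $l$-th smallest. Sequences of disjoint nonempty even blocks, together with a set of null players, have exponential generating function $e^x\sum_k(\cosh x-1)^k=e^x/(2-\cosh x)$.

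The Jacobian has entries
$$J_{ii}=\int\frac P{T_i}\,dt,\qquad J_{ij}=(u_i-1)\int\frac{tP}{T_iT_j}\,dt\quad(j\ne i).$$
At a real zero of $\phi$, the polynomial $P$ is the square of a nonzero real polynomial. The row of a null player therefore has just one nonzero entry, $J_{ii}=\int P\,dt>0$. It remains to consider the rows and columns of non-null features.

For these, $J_{ii}=0$ by (1). If $i$ and $j$ lie in different blocks, then $tP/(T_iT_j)$ is $Q$ times a polynomial of degree $k-1$, so $J_{ij}=0$. If they lie in the same block, then $(u_i-1)t=T_i-1$ gives
$$J_{ij}=\int\frac P{T_i}\,dt-\int\frac P{T_i^2}\,dt=-\int\frac P{T_i^2}\,dt<0.$$
Each block of $J$ is thus a nonzero multiple of $\mathbf 1\mathbf 1^\top-I$ of size at least two, which is invertible. ∎

To control solutions at infinity, we allow absent factors $\tilde u_j$ and define
$$\Phi_0=\prod_j\tilde u_j,\qquad\Phi_i=(u_i-\tilde u_i)\int\prod_{j\ne i}\bigl((1-t)\tilde u_j+tu_j\bigr)\,dt.$$
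These polynomials are linear in each pair $(u_j,\tilde u_j)$. When all $\tilde u_j=1$, they reduce to $1$ and $\phi_i(u)$.

**Lemma 2.** If every pair $(u_j,\tilde u_j)\in\mathbb C^2$ is nonzero, then $\Phi_0,\Phi_1,\dots,\Phi_d$ do not all vanish.

*Proof.* Suppose they do. Let $P=\prod_j((1-t)\tilde u_j+tu_j)$, a nonzero polynomial, and define $Z$, $Z_l$, and $Q$ as above. We have $P(0)=\Phi_0=0$ and $P(1)=P(0)+\sum_{i\ge1}\Phi_i=0$.

Each root $\tau_l$ belongs to some nonconstant factor $i$, for which $\Phi_i=\int QZ_l\,dt$. So $\int Qg\,dt=0$ whenever $\deg g<k$.

For every $m\ge1$, we have $(t^mP)'=Qg_m$, where
$$g_m=mt^{m-1}Z+t^m\sum_ln_lZ_l.$$
This polynomial has degree exactly $k-1+m$, with leading coefficient $m+\deg P$. Since $P$ vanishes at both endpoints, $\int Qg_m\,dt=0$.

The $g_m$ and the polynomials of degree less than $k$ together span $\mathbb C[t]$. Hence $\int Qg\,dt=0$ for every polynomial $g$. Taking $g=\overline Q$ gives $Q=0$, a contradiction. ∎

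**Proof of Proposition 4.** Suppose that $\|u\|\to\infty$ along a sequence on which $\phi(u)$ is bounded. Rescale each pair $(u_j,1)$ to unit length. This divides $(\Phi_0,\dots,\Phi_d)=(1,\phi(u))$ by $\prod_j(1+|u_j|^2)^{1/2}$, which tends to infinity. A subsequential limit of the rescaled pairs then contradicts Lemma 2.

Next, consider the equations $\Phi_i=y_i\Phi_0$, $i\in\mathcal D$, on $(\mathbb{CP}^1)^d$. By Lemma 2, no solution has $\Phi_0=0$. The solutions are therefore exactly those of $\phi(u)=y$ in $\mathbb C^d$. They form a bounded algebraic subset of $\mathbb C^d$, which is finite. By the multihomogeneous Bézout theorem (Shafarevich, 2013, Ch. 4), their number with multiplicity is the coefficient of $z_1\cdots z_d$ in $(z_1+\dots+z_d)^d$, which is $d!$.

Finally, boundedness and continuity imply that all real preimages of a small real $y$ lie near real zeros of $\phi$. By Proposition 3 and the inverse function theorem, there is exactly one near each of the $N_d$ zeros. ∎

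**Proof of Proposition 5.** *Part 1.* Let $U$ be the open set defined by $u_{j_1}<\dots<u_{j_n}<0$ and positivity of the other factors. We compute the Brouwer degree of $\phi$ on $U$ along the path $sy$, $0<s\le1$. Every point of this path lies in $\mathcal Y$ and has the given zigzag.

No solution of $\phi(u)=sy$ lies on $\partial U$. Indeed, at a boundary point either a factor vanishes or $u_{j_l}=u_{j_{l+1}}$ for some $l$. By (2), the first case gives $\sum_i\phi_i=-1$ and the second gives $\phi_{j_l}=\phi_{j_{l+1}}$. Both are incompatible with $sy$.

For small $s$, there is exactly one real solution $u$ near each real zero $u^0$ of $\phi$, and there are no others. This solution can lie in $U$ only if $u^0\in\overline U$. By Proposition 3, the blocks of such a $u^0$ cut $(j_1,\dots,j_n)$ into consecutive runs of even length, and all other factors equal one.

Suppose $i\ne j$ and $u_i^0=u_j^0$. At $u^0$, the polynomial $P/(T_iT_j)$ is a nonzero square, so its integral is positive in a neighborhood of $u^0$. By (2),
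$$\operatorname{sgn}(u_i-u_j)=\operatorname{sgn}(y_i-y_j). \tag{9}$$
A run of length at least three contains a descent $y_{j_l}>y_{j_{l+1}}$, and then (9) puts $u$ outside $U$. The only remaining zero is the GL game with blocks $\{j_1,j_2\},\{j_3,j_4\},\dots$. Each of these pairs is an ascent, so (9) puts its nearby solution inside $U$.

Thus, for a small $s_0>0$, the point $s_0y$ has exactly one preimage in $U$, and the Jacobian there is invertible. By Proposition 4, some open ball contains all real preimages of $\{sy:s_0\le s\le1\}$. On the intersection of $U$ with this ball, the degree at $s_0y$ is $\pm1$, and no solution meets the boundary as $s$ increases to one. By homotopy invariance (Deimling, 1985, Ch. 1), the degree at $y$ is also $\pm1$. Hence $y\in\phi(U)$.

*Part 2.* Use $U=\{u_{j_1}<\dots<u_{j_d}\}$. Its boundary consists only of ties, so no condition on $y(\mathcal D)$ is needed. A zero in $\overline U$ consists of even runs followed by an odd run of null players. Equation (9) applies to the final run as well, and again excludes runs of length at least three. What remains is the GL game with consecutive pairs and the single null player $j_d$, whose nearby solution lies in $U$. The degree argument is unchanged.

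*Part 3.* For odd $d$, part 2 shows that the image contains all vectors with distinct entries. The image is closed by Proposition 4, so it is $\mathbb R^d$.

For even $d$, suppose that $u$ is real and all its SVs equal some $\lambda<-1/d$. No feature is null, so $\sum_ln_l=d$. The $k-1$ differences $Z_l-Z_1$, $l\ge2$, form a basis of the polynomials of degree less than $k-1$, and $Q$ is orthogonal to each of them. Thus $Q$ has at least $k-1$ sign changes, and at least $k-1$ of the $n_l$ are even. Since $d$ is even, all of them are. Then $\prod_ju_j\ge0$, whereas efficiency gives $\prod_ju_j=1+d\lambda<0$. ∎

### B.3 Interventional explanations

**Proof of Proposition 6.** Efficiency gives
$$\sum_i\phi_{\mathcal B,i}(\theta)=c_1e^{\theta(\mathcal D)}-\frac1{n_b}\sum_bf_b.$$
So the image lies in the stated half-space, and each vector of that half-space determines a prediction and a hyperplane $\mathcal H$. On $\mathcal H$, the factors of the $b$-th game have product $f(\mathbf x)/f_b$. By Lemma 1(a), $W_{\mathcal B}$ is $\kappa$-strongly convex there. Identity (6) holds for $\phi_{\mathcal B}$ and $W_{\mathcal B}$ by linearity. The proof of Proposition 1 now applies unchanged. ∎

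**Proof of Proposition 7.** Projection onto $\mathcal H$ is nonexpansive, so $\theta^\star\in K$. All iterates lie in $K$ by convexity. Every $\theta\in K$ is within $2R$ of $\theta^\star$, hence within $3R$ of each $\theta^{(b)}$. We may therefore apply Lemma 1 to every term of $W_{\mathcal B}$ with $M\le9R/4$. For zero-sum $g,h$, this gives on $K$
$$\kappa\|g\|^2\le\nabla^2G[g,g]\le L\|g\|^2,\qquad|\nabla^3G[g,g,h]|\le\tfrac{9R}4\|h\|\,\nabla^2G[g,g],$$
where $L=\bar\kappa e^{7R^2}$.

Fix an iterate $\theta$, and let $q(h)$ be the objective in (5). An admissible step has length at most $2R\alpha=1/(4R)$. Along it, $\nabla^2G[h,h]$ changes by a factor of at most $e^{9/16}<2$. Taylor's theorem gives
$$4\,q(h/4)\le G(\theta+h)-G(\theta)\le q(h).$$
Both $h^\star=\alpha(\theta^\star-\theta)$ and $h^\star/4$ are admissible. The next iterate $\theta^+$ therefore satisfies
$$G(\theta^+)-G(\theta)\le q(h^\star/4)\le\tfrac14\bigl(G(\theta+h^\star)-G(\theta)\bigr)\le-\tfrac\alpha4\bigl(G(\theta)-G(\theta^\star)\bigr),$$
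where the last step uses convexity. With $\Delta_n=G(\theta^{[n]})-G(\theta^\star)$, this reads $\Delta_{n+1}\le(1-\alpha/4)\Delta_n$, whatever the sign of $\Delta_n$.

Let $\eta=\|\hat y-\phi_{\mathcal B}(\theta^\star)\|\le\sqrt d\,\epsilon$. By (6), the gradient of $G$ along $\mathcal H$ has norm at most $\eta$ at $\theta^\star$. If $\eta\ge\kappa R$, the claim holds because $K$ has diameter $2R$.

Otherwise, $\Delta_0\le\eta R+LR^2/2\le2LR^2$. The stated bound on $n$ then gives $\Delta_n\le2LR^2e^{-n\alpha/4}\le\kappa\delta^2/2$. For $r=\|\theta^{[n]}-\theta^\star\|$, strong convexity gives $\Delta_n\ge\kappa r^2/2-\eta r$. Hence $r(r-2\eta/\kappa)\le\delta^2$, and so $r\le2\eta/\kappa+\delta$. ∎
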